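# Information loss in Relational Concept Analysis without full lattices: a trichotomy of scaling operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Relational Concept Analysis (RCA) classifies linked objects by repeatedly turning concepts into attributes through scaling operators. Since concept lattices can be exponentially large, practical variants scale only selected concepts, such as those of an AOC-poset. Recent work has studied whether such variants converge. In this paper, we determine when they can return the same classification of objects as RCA.

We consider arbitrary finite sets of operators that count links. The only restriction is a threshold bound, which holds for the usual operators and on all data of bounded degree. Exactly three cases occur, and they can be read directly from the operators.

- In the first, an explicit variant recovers the object-concepts of RCA in polynomial time.
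- In the second, telling two objects apart is PSPACE-complete. A small selection always exists, but exponentially many steps may be needed.
- In the third, the problem is EXPTIME-complete. On some datasets, every selection strategy either loses an object-concept or holds exponentially many attribute-concepts at once.

The third case contains the combination of existential and strict universal scaling. The bounds on steps and concepts use no complexity assumption. AOC-posets, enlarged by the concepts generated by a bounded number of objects, suffice precisely in the first two cases.

**Keywords:** Formal Concept Analysis, Relational Concept Analysis, AOC-posets, scaling operators, complexity classification

## 1. Introduction

Formal Concept Analysis (FCA) organizes a table of objects and attributes into a lattice of concepts (Ganter and Wille, 1999). Relational Concept Analysis (RCA) handles several tables linked by relations (Rouane-Hacène et al., 2013). At each step, the concepts of one table become attributes of another, such as "contains at least one plant of this concept" or "contains only plants of this concept". The quantifier in such an attribute is called a scaling operator.

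The main obstacle to using RCA is the number of concepts. The usual response is to select some of them, by frequency (Stumme et al., 2002), by an interestingness measure (Kuznetsov and Makhalova, 2018), or on demand (Bazin et al., 2018). The variant RCA-AOC keeps the concepts that introduce an object or an attribute (Dolques et al., 2013). For a single table, this loses no information. In RCA, however, a discarded concept produces no attribute at the next step, so the selection affects everything computed afterwards.

Dolques et al. (2026) ask which properties of RCA survive this replacement. They show that convergence does not, and they restore it with a cumulative variant, RCA-AOC-conv. This leaves open whether the result agrees with that of RCA and, if it does not, whether a better selection would.

In this paper, we answer both questions for all selection strategies at once. We impose a modest requirement, called exactness: the final object-concepts must have the same extents as in RCA. Our main result, Theorem 2, divides the sets of counting operators into three types. For each type it gives the complexity of the problem and the resources that an exact strategy needs. In particular, once existential and strict universal scaling are combined, no selection of concepts avoids the combinatorial explosion on all data while remaining exact.

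Section 2 recalls RCA, and Section 3 defines RCA with an arbitrary selection of concepts. Section 4 gives an example of information loss and states the classification. The upper bounds are proved in Section 5 and the lower bounds in Section 6, with one construction deferred to Appendix A. Section 7 discusses earlier work and Section 8 concludes.

## 2. Background on Relational Concept Analysis

### 2.1. FCA basics

A formal context $\mathcal K=(G,M,I)$ consists of finite sets of objects and attributes and an incidence relation. We identify an attribute with the set of objects that own it, and a concept with its extent. The extents are then the intersections of attributes, including the empty intersection $G$, called the *top*. They form a closure system on $G$.

For $S\subseteq G$, the smallest extent containing $S$ is written $S''$. Thus

$$z\notin S''\iff\text{some attribute contains } S \text{ and not } z. \tag{1}$$

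The *object-concepts* are the extents $\{o\}''$, and the *attribute-concepts* are the attributes themselves. Together they form the *AOC-poset*.

### 2.2. RCA process

**Definition 1 (Counting operator).** A counting operator specifies, for each $d\ge0$, a binary word $w_0w_1\cdots w_d$, computable in time polynomial in $d$. This word is its *profile* of degree $d$.

The letter $w_j$ says whether an object with $d$ successors, $j$ of which lie in a concept, receives the corresponding attribute. Table 1 gives examples.

| Operator | Profile of degree 4 |
|---|---|
| existential, $\exists$ | 01111 |
| universal, $\forall$, and strict universal, $\exists\forall$ | 00001 |
| at least 2 | 00111 |
| at least 75% | 00011 |
| at most 1 | 11000 |
| exactly 1 | 01000 |
| an odd number | 01010 |

*Table 1. Some counting operators. The operators $\forall$ and $\exists\forall$ differ only in degree 0.*

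**Definition 2 (Relational context family).** A relational context family (RCF) over a set $\Gamma$ of operators consists of contexts $\mathcal K_i$ with disjoint object sets $G_i$ and a set $\mathbf R$ of relations. Each relation $r$ has a source context, a target context and an operator $\rho(r)\in\Gamma$. *Scaling* a set $X$ of target objects gives the set of source objects

$$\sigma_r(X)=\{o \mid w_{|r(o)\cap X|}=1,\text{ where } w \text{ is the profile of } \rho(r) \text{ of degree } |r(o)|\}.$$

We write $n$ for the total number of objects. The *dependency graph* has an edge from the source to the target of each relation.

Let $\mathcal L_i^0$ be the set of extents of $\mathcal K_i$. RCA computes $\mathcal L_i^{p+1}$ as the closure system generated by the initial attributes of $\mathcal K_i$ and all sets $\sigma_r(X)$, where $r$ goes from $\mathcal K_i$ to some $\mathcal K_j$ and $X\in\mathcal L_j^p$.

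These systems increase with $p$. Their limit $\mathcal L=(\mathcal L_i)_i$ is the least family of closure systems that contains the initial attributes and is closed under every $\sigma_r$ (see also Euzenat, 2025). We call its members *RCA extents*. The limit can be computed in exponential time, since each step before it adds a set of objects.

## 3. Relational Concept Analysis based on selected concepts

The next definition allows any rule for choosing which concepts to scale and which attributes to keep. The rule may even know the final result in advance.

**Definition 3 (Run).** A run is a sequence of families of contexts $(\mathcal K_i^p)_i$, with $\mathcal K_i^0=\mathcal K_i$. The attributes of $\mathcal K_i^{p+1}$ are:

- the initial attributes of $\mathcal K_i$;
- any selection of attributes of $\mathcal K_i^p$;
- any selection of sets $\sigma_r(X)$, where $r$ goes from $\mathcal K_i$ to $\mathcal K_j$ and $X$ is an extent of $\mathcal K_j^p$.

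The *width* at step $p$ is the total number of attribute-concepts at that step.

RCA is the run that scales every concept. RCA-AOC scales the AOC-posets and keeps no earlier relational attribute, whereas RCA-AOC-conv keeps them all. By induction, every extent at step $p$ of any run belongs to $\mathcal L^p$.

**Definition 4 (Exactness).** A run is *exact* at step $p$ if, for every object $o$, the extent $\{o\}''$ at that step is the smallest RCA extent containing $o$.

We use two further runs. Call an extent *$k$-small* if it is the top or has the form $S''$ with $|S|\le k$.

- $\mathrm{RCA}_k$ scales the $k$-small extents and keeps no earlier relational attribute.
- $\text{RCA-AOC}_k$ scales the $k$-small extents and the attribute-concepts, and keeps all attributes. It therefore converges.

The exact object-concepts also provide a repair for divergence. Unlike the addition of identifiers proposed by Dolques et al. (2026), this repair does not change the result of RCA.

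**Lemma 1.** *Add the object-concepts of $\mathcal L$ to the RCF as initial attributes. Then $\mathcal L$ is unchanged, and RCA-AOC is exact and converges.*

*Proof.* The new attributes are RCA extents, so $\mathcal L$ is unchanged and every run is exact from step 0. Every object-concept is now an initial attribute. The attribute families of RCA-AOC thus satisfy $\mathcal A^{p+1}=\mathcal A^0\cup\bigcup_r\sigma_r(\mathcal A^p)$. They increase with $p$ and hence stabilize. ∎

## 4. Exactness issues

### 4.1. A concrete inexact example

Consider four plants $a_1,\dots,a_4$, whose attributes are the four sets of three plants. Remedy $b_1$ contains $a_1$, remedy $b_2$ contains $a_2$, and remedy $b_3$ contains $a_3$ and $a_4$. This relation is scaled with $\exists$. Prescription $c_1$ lists $b_1,b_2$, and prescription $c_2$ lists all three remedies. This relation is scaled with $\exists\forall$. Remedies and prescriptions have no initial attributes.

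RCA scales the extent $\{a_1,a_2\}$ to $\{b_1,b_2\}$, and then to $\{c_1\}$. It separates the two prescriptions.

The AOC-poset of plants contains only singletons and triples. Scaling them gives the three singletons of remedies, $\{b_1,b_3\}$, $\{b_2,b_3\}$ and the top. The extent $\{b_1,b_2\}$ never appears. Both RCA-AOC and RCA-AOC-conv converge, and both place the two prescriptions in the same object-concept.

One additional concept would repair this example. We will show that no economical repair exists for this pair of operators in general.

### 4.2. Classification of scaling operators

**Definition 5 (Kinds of operators).** A profile is

- *decreasing* if it does not contain $01$ as a factor;
- *disjunctive* if $w_1=\dots=w_d$;
- *conjunctive* if it is constant or equal to $0\cdots01$;
- *affine* if it is constant or its letters alternate.

An operator has one of these properties if all its profiles do. The *threshold* of a decreasing profile $1^a0^b$ with $b\ge1$ is $a$.

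Throughout, $\Gamma$ is a fixed finite set of counting operators whose decreasing members have thresholds at most a constant $\tau\ge1$. This holds for "at most $c$", and it places no condition on operators that are not decreasing.

On data of bounded out-degree, every $\Gamma$ is covered: replace the profiles of larger degree by constant ones. Our lower-bound constructions use only nonconstant profiles, so they respect the degree bound.

**Definition 6 (Types).** Let $\Gamma^+$ consist of the operators of $\Gamma$ that are not decreasing. Then $\Gamma$ has

- *type I* if all operators of $\Gamma^+$ are disjunctive, or all are affine;
- *type II* if it does not have type I and all operators of $\Gamma^+$ are conjunctive;
- *type III* otherwise.

The problem $\mathrm{Separation}(\Gamma)$ asks, given an RCF over $\Gamma$ and two objects of one context, whether RCA gives them different object-concepts.

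**Theorem 2 (Trichotomy).**

1. *For type I, $\mathrm{Separation}(\Gamma)$ is in P. For some constant $k$, the run $\mathrm{RCA}_k$ has polynomial width and is exact after polynomially many steps.*
2. *For type II, $\mathrm{Separation}(\Gamma)$ is PSPACE-complete. Every RCF has a run of polynomial width that becomes exact. On some RCFs, however, every run needs $2^{\Omega(n)}$ steps to become exact.*
3. *For type III, $\mathrm{Separation}(\Gamma)$ is EXPTIME-complete. On some RCFs, every run reaches width $2^{\Omega(n)}$ by the time it becomes exact.*

*Both hardness results hold with a fixed dependency graph and bounded out-degree. The RCFs giving the exponential bounds have $O(n)$ initial attributes and relations.*

The exponential bounds are optimal up to the constant in the exponent, since there are only $2^n$ sets of objects.

**Theorem 3 (Sufficiency of AOC-posets).** *For types I and II, there is a constant $k$ such that $\text{RCA-AOC}_k$ converges to an exact result on every RCF. For type III and every $k$, there is an RCF with an acyclic dependency graph on which no run that scales only attribute-concepts and $k$-small extents is ever exact.*

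| Operators available | Type |
|---|---|
| $\exists$ | I |
| an odd number | I |
| $\forall$, $\exists\forall$, or both | II |
| $\exists$ with $\forall$ or $\exists\forall$ | III |
| $\exists$ with "an odd number" | III |
| at least $c$, for $c\ge2$ | III |
| at least $\theta$%, for $0<\theta<100$ | III |
| exactly 1 | III |

*Table 2. Types of some operator sets. Adding "at most $c$" never changes the type.*

## 5. Approaches to ensuring exactness

### 5.1. Preliminaries

A first lemma shows that decreasing operators only need small extents.

**Lemma 4.** *Let $\rho(r)$ be decreasing, and let $X$ belong to a closure system on the target of $r$. Then $\sigma_r(X)$ is an intersection of sets $\sigma_r(Y'')$ with $|Y|\le\tau$.*

*Proof.* If $Y\subseteq X$, then $Y''\subseteq X$, and so $\sigma_r(X)\subseteq\sigma_r(Y'')$. If $o\notin\sigma_r(X)$, its profile has some threshold $a\le\tau$, and $|r(o)\cap X|\ge a$. Any $a$-element subset $Y$ of $r(o)\cap X$ gives $o\notin\sigma_r(Y'')$. ∎

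This is the only property of decreasing operators that we use. It also holds, with $\tau=1$, for the *contains* operator, defined by $X\subseteq r(o)$, and for its strict version, which also requires $X\ne\emptyset$. Indeed, for nonempty $X$ both satisfy $\sigma_r(X)=\bigcap_{y\in X}\sigma_r(\{y\}'')$, and an empty extent equals $\emptyset''$. These two operators can therefore be added to any $\Gamma$ without affecting Theorems 2 and 3.

### 5.2. A polynomial approach: $\mathrm{RCA}_k$

Let $\Gamma$ have type I. We follow polynomially many statements about the extents of each context, which we call *laws*.

- In the *disjunctive case*, put $k=\tau$. A law is an expression $S\to z$ with $|S|\le k$. A set violates it if it contains $S$ and not $z$.
- In the *affine case*, put $k=\tau+1$. A law is an expression $S_1\leftrightarrow S_2$, with distinct sets of size at most $k$. A set violates it if it contains exactly one of them.

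There are at most $(n+1)^{2k}$ laws in total. A law *holds* in a closure system if no member violates it. If an intersection violates a law, then so does one of the intersected sets.

In both cases, the laws that hold determine $Y''$ for $|Y|\le\tau$. In the affine case, this follows by considering $Y\leftrightarrow Y\cup\{z\}$.

**Lemma 5.** *Let $\mathcal M$ and $\mathcal N$ be closure systems on the target of $r$ in which the same laws hold. If $\sigma_r(X)$ violates a law for some $X\in\mathcal M$, then so does $\sigma_r(X^*)$ for some $k$-small $X^*\in\mathcal N$.*

*Proof.* Suppose that $\rho(r)$ is decreasing. By Lemma 4, some $\sigma_r(Y'')$ with $|Y|\le\tau$ violates the law, and $Y''$ is the same in both systems.

Otherwise, consider first the disjunctive case, with law $S\to z$. Whether $o\in\sigma_r(X)$ depends on $X$ only through whether it meets $r(o)$. It suffices to find a $k$-small $X^*$ that meets the same sets $r(o)$ as $X$, for $o\in S\cup\{z\}$.

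If $X$ meets all the nonempty ones, take the top. If not, $X$ meets at most $k$ of them. Choose an element of $X$ in each, and let $Y$ be the set of chosen elements. The closure $X^*=Y''$ is the same in both systems and satisfies $Y\subseteq X^*\subseteq X$, as required.

Consider now the affine case, with law $S_1\leftrightarrow S_2$. Write $[\cdot]$ for truth values in the two-element field. For a variable set $U$, each $[o\in\sigma_r(U)]$ is an affine function of the values $[y\in U]$. Expanding products of at most $k$ such functions gives

$$[S_1\subseteq\sigma_r(U)]+[S_2\subseteq\sigma_r(U)]=\sum_{Y\in\mathcal Y}[Y\subseteq U],$$

where the members of $\mathcal Y$ have size at most $k$. The sum is 1 exactly when $\sigma_r(U)$ violates the law.

Delete pairs of members of $\mathcal Y$ with equal closures in $\mathcal N$ until none is left. Such pairs also have equal closures in $\mathcal M$, so the sum is unchanged on both systems. Since it is 1 at $X$, some members remain.

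Choose a remaining $Y$ whose closure $X^*$ in $\mathcal N$ is minimal for inclusion. No other remaining member is contained in $X^*$, because its closure would be smaller than or equal to $X^*$. The sum at $X^*$ is therefore 1. ∎

**Theorem 6.** *For type I, any run that scales all $k$-small extents at every step is exact from step $(n+1)^{2k}$ on. In the disjunctive case, $\mathrm{RCA}_k$ also converges, and each of its final relational attributes is built on a $k$-small concept of the final contexts.*

*Proof.* We show by induction that the same laws hold at step $p$ of the run and in $\mathcal L^p$. This is clear for $p=0$. Every law of $\mathcal L^{p+1}$ holds at step $p+1$, since the extents of the run belong to $\mathcal L^{p+1}$. Conversely, a law that fails in $\mathcal L^{p+1}$ is violated by an initial attribute or by some $\sigma_r(X)$ with $X$ in $\mathcal L^p$. By Lemma 5 and the induction hypothesis, it is violated by an attribute of the run at step $p+1$.

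The set of laws holding in $\mathcal L^p$ decreases with $p$. If it is the same at steps $p$ and $p+1$, Lemma 5 applied to $\mathcal L^{p+1}$ and $\mathcal L^p$ shows that it is the same at step $p+2$. It is thus constant from step $(n+1)^{2k}$ on, and equals the set of laws of $\mathcal L$. These laws determine the object-concepts.

In the disjunctive case, they determine all $k$-small extents, and hence the next contexts of $\mathrm{RCA}_k$. This proves the last statement. ∎

Each step of $\mathrm{RCA}_k$ builds at most $|\mathbf R|((n+1)^k+1)$ relational attributes, in polynomial time. This proves Theorems 2 and 3 for type I.

For existential scaling alone, ordinary AOC-posets are enough.

**Corollary 7.** *For $\Gamma=\{\exists\}$, RCA-AOC is exact from step $n^2$ on, even when it diverges. The run that scales only object-concepts, and keeps no earlier relational attribute, converges within $n^2+1$ steps. Its final AOC-posets are exact, have polynomial size, and contain every concept to which their attributes refer.*

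*Proof.* Use only the laws $\{o\}\to z$. If $\sigma_r(X)$ violates one, so does $\sigma_r(\{y\}'')$ for any $y\in r(o)\cap X$. Lemma 5 thus holds with object-concepts in place of $k$-small extents, and the proof of Theorem 6 applies. ∎

### 5.3. Conjunctive operators

A conjunctive operator satisfies

$$\sigma_r(X\cap Y)=\sigma_r(X)\cap\sigma_r(Y). \tag{2}$$

It is therefore enough to scale the attributes and the top.

**Theorem 8.** *For type II, the final contexts of $\text{RCA-AOC}_\tau$ have exactly the RCA extents. Moreover, every RCF has a run of polynomial width that becomes exact, and $\mathrm{Separation}(\Gamma)$ is in PSPACE.*

*Proof.* At the fixpoint of $\text{RCA-AOC}_\tau$, the extents are closed under conjunctive scalings by (2), and under decreasing scalings by Lemma 4. They therefore include all RCA extents.

For the other statements, maintain a family of contexts, starting with the initial one. Call *seeds* its attributes, its tops, and the sets $\sigma_r(Y'')$ with $\rho(r)$ decreasing and $|Y|\le\tau$. Call a set *reachable* if it is obtained from a seed by zero or more conjunctive scalings.

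As long as some reachable set contains a set $Y$ of size at most $\tau$ but does not contain $Y''$, add it as an attribute. All these sets are RCA extents. Each addition shrinks some $Y''$, so there are at most $n(n+1)^\tau$ additions.

On termination, let $\mathcal M$ be the family of closure systems generated by the reachable sets. It contains the current attributes. By the stopping condition, it gives the same closures as the current contexts to sets of size at most $\tau$. Hence it is closed under decreasing scalings by Lemma 4. It is also closed under conjunctive scalings by (2). Thus $\mathcal M=\mathcal L$, and the current object-concepts are exact.

A run can produce each added attribute while keeping the earlier additions and one temporary attribute, so its width is polynomial. Reachability can be tested in nondeterministic polynomial space by guessing the scalings one at a time. By Savitch's theorem, the whole procedure can be carried out in polynomial space. ∎

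## 6. Limits of concept selection

We now show that every operator set outside type I can simulate a simple kind of program. All the lower bounds then follow by writing suitable programs.

### 6.1. Token programs

**Definition 7 (Token program).** A token program has a finite set $T$ of tokens and finitely many states. A *configuration* is a pair $(s,Z)$, where $s$ is a state and $Z\subseteq T$. A *declaration* $(s,E)$ makes every $(s,Z)$ with $Z\subseteq E$ an *axiom*. There are three kinds of rules:

- a *move* $(s,Z)\Leftarrow(s_1,\pi(Z))$, where $\pi$ is a partial map on $T$, applicable when $\pi$ is defined on all of $Z$;
- an *addition* $(s,Z)\Leftarrow(s_1,Z\cup\{y\})$, for a fixed token $y$;
- a *fork* $(s,Z)\Leftarrow(s_1,Z),(s_2,Z)$.

The configurations on the right are the *premises*. A configuration is *accepted* if it has a finite derivation from axioms.

*Padding* a program means inserting identity moves through new states before or after its rules. It does not change acceptance at the original states.

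**Definition 8 (Realization).** An RCF *realizes* a program if each state $s$ is assigned a context containing a copy of $T$, together with a set $V_s$ of objects and an object $u_s$ of that context. For a set $X$ of objects of the context, say that $X$ *satisfies* $(s,Z)$ if

$$V_s\cup Z\subseteq X\quad\text{and}\quad u_s\notin X.$$

The following conditions must hold.

- **(R1)** A configuration is satisfied by an initial attribute if and only if it is an axiom.
- **(R2)** The two premise states of a fork have the same context and the same set $V_s$. No context has more than two states.
- **(R3)** Relations correspond one-to-one to rules. The relation $r$ of a rule goes from the context of its left side to that of its premises. For every RCA extent $X$, the set $\sigma_r(X)$ satisfies a configuration if and only if the rule applies to that configuration and $X$ satisfies all its premises.

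**Lemma 9.** *Let $\Gamma$ have type II or III, and consider a token program, without forks if $\Gamma$ has type II. One can build in polynomial time an RCF over $\Gamma$ that realizes the program after padding its additions and forks. It has the following properties.*

1. *Out-degrees are bounded by a constant, and each context has $O(|T|)$ objects. There is one context per original state, plus a bounded number per addition or fork. Each context has at most $|T|$ initial attributes besides one per declaration. The dependency graph depends only on the states and kinds of the rules.*
2. *For each original state $s$, we have $V_s=\{v_s\}$, and every RCA extent containing $u_s$ contains $v_s$.*
3. *In any run, an extent that satisfies both premises of a fork of the padded program on a token set $Z$ is neither an attribute-concept nor $k$-small for any $k<|Z|$.*

Appendix A contains the construction. Say that a configuration is *witnessed* at step $p$ of a run if an attribute of that step satisfies it. By (1), this is equivalent to being satisfied by an extent of that step.

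**Lemma 10.** *Consider a run on a realization.*

1. *If a configuration is witnessed at step $p+1$, then it is an axiom, or it is witnessed at step $p$, or all premises of some rule applying to it are witnessed at step $p$.*
2. *A configuration is accepted if and only if an RCA extent satisfies it.*

*Proof.* The three alternatives in the first statement correspond to the three kinds of attributes in Definition 3, by (R1) and (R3). Applied to RCA itself, this shows by induction that only accepted configurations are satisfied.

For the converse, use induction on derivations. Axioms are covered by (R1), and moves and additions by (R3). If $X_1$ and $X_2$ satisfy the two premises of a fork, then $X_1\cap X_2$ satisfies both by (R2), and (R3) applies again. ∎

**Loading a configuration.** Let $(s_0,\{t_1,\dots,t_m\})$ be a configuration with $m\ge1$. Add new tokens $c_0,\dots,c_m,\ell_1,\dots,\ell_m$, three new states, and four rules:

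- from $\mathit{start}$, add $c_0$ and go to $\mathit{loop}$;
- from $\mathit{loop}$, move by $c_j\mapsto c_{j+1}$ and $\ell_j\mapsto\ell_{j+1}$, for $j<m$, and go to $\mathit{push}$;
- from $\mathit{push}$, add $\ell_1$ and go to $\mathit{loop}$;
- from $\mathit{loop}$, move by $c_m\mapsto t_1$ and $\ell_j\mapsto t_j$, and go to $s_0$.

Starting from $(\mathit{start},\emptyset)$, exactly one rule applies at each stage. The computation passes through the configurations $(\mathit{loop},\{c_j,\ell_1,\dots,\ell_j\})$ and ends in the given configuration, which we call *loaded*.

By Lemmas 9(2) and 10, RCA separates $v_{\mathit{start}}$ from $u_{\mathit{start}}$ if and only if the loaded configuration is accepted. In that case, a run must witness the loaded configuration before it becomes exact.

### 6.2. Computational hardness

**Theorem 11.** *$\mathrm{Separation}(\Gamma)$ is PSPACE-hard for type II and EXPTIME-hard for type III, with a fixed dependency graph and bounded out-degree.*

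*Proof.* Alternating polynomial space equals EXPTIME (Chandra et al., 1981). By padding inputs, we obtain a fixed alternating one-tape machine for an EXPTIME-complete language that never leaves the cells of its input, end markers included. We may assume that a universal state branches to exactly two states without changing the tape or the head. For type II, take instead a deterministic machine of this kind for a PSPACE-complete language.

On an input of length $m$, use tokens $(j,a)$, meaning that the cell at offset $j$ from the head contains $a$. Offsets are taken modulo $m$. A transition that reads $a$, writes $b$ and shifts the head by $\delta$ becomes the move

$$\pi(0,a)=(-\delta,b),\qquad \pi(j,e)=(j-\delta,e)\quad(j\ne0).$$

This map is undefined on $(0,e)$ for $e\ne a$. Universal states become forks, and each accepting state $s$ receives the declaration $(s,T)$.

The program accepts the encoding of the initial machine configuration exactly when the machine accepts. Load this encoding and apply Lemma 9. The states and kinds of rules do not depend on the input, so neither does the dependency graph. ∎

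### 6.3. Length and width of exact runs

An $m$-bit counter uses two tokens per position, one for each bit value. A value between $0$ and $H=2^m-1$ is encoded by $m$ tokens.

There is one *increment move* for each position $j$. It sends the 1-tokens below $j$ to the corresponding 0-tokens, and the 0-token at $j$ to the 1-token. It is undefined on the other tokens of these positions, and it fixes all remaining counter tokens. Each increment move is injective. Exactly one applies to each value below $H$.

**Theorem 12.** *For types II and III, there are RCFs on which every run needs $2^{\Omega(n)}$ steps to become exact.*

*Proof.* Take one state $g$, with all increment moves leading back to $g$. Declare $(g,E)$, where $E$ is the set of 1-tokens, and load the value 0. This configuration is accepted. By Lemma 10(1), the value $x$ is not witnessed before step $H-x$. An exact run thus needs at least $H$ steps, while $n=O(m)$. ∎

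For the width, we use two counters and adapt the pebbling argument of Cook (1974). The additional point to check is that one attribute cannot stand for many counter values.

**Theorem 13.** *For type III, there are RCFs on which every run reaches width $2^{\Omega(n)}$ by the time it becomes exact.*

*Proof.* Take two $m$-bit counters, with $m\ge2$, and write $Z_x$ for the $2m$ tokens encoding $x=(x_1,x_2)$. A state $f$ forks to $g_1$ and $g_2$. The state $g_i$ has the increment moves of counter $i$, all leading to $f$. It also has the declaration $(g_i,E_i)$, where $E_i$ consists of all counter tokens except the 0-tokens of counter $i$.

Every $(f,Z_x)$ is accepted, by downward induction on $x_1+x_2$. Load $(f,Z_{(0,0)})$ and apply Lemma 9. The RCF has $O(m)$ objects, initial attributes and relations. Put

$$h=H-1,\qquad D=\{x\in\mathbb N^2\mid x_1+x_2\le h\}.$$

Below, we consider only the states $f,g_1,g_2$ and those that pad the fork.

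*Step 1: at a given state, an attribute witnesses at most one point of $D$.*

Every accepted $(f,Z)$ has $|Z|\le2m$, by induction on derivations in the unpadded program. Indeed, if both $(g_i,Z)$ are axioms, then $Z\subseteq E_1\cap E_2$, a set of size $2m$. Otherwise an injective move leads to a configuration of $f$ with a shorter derivation.

Suppose that an attribute satisfies $(s,Z_x)$ and $(s,Z_y)$, with $x,y\in D$. It then satisfies $(s,Z)$ for $Z=Z_x\cup Z_y$, so this configuration is accepted. Its derivation passes through some $(g_i,Z)$. That configuration is not an axiom, since $x_i<H$. An injective move therefore leads from it to an accepted configuration of $f$. Hence $|Z|\le2m$, and $x=y$.

*Step 2: at some step, $h$ different points are witnessed.*

A *path* starts at $(f,Z_{(0,0)})$ and repeatedly passes to a premise, until it reaches some $(f,Z_x)$ with $x_1+x_2=h$. No configuration on a path is an axiom, and exactly one rule applies to each. Call a path *blocked* at a step if one of its configurations is witnessed at that step.

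No path is blocked at step 0. All are blocked when the loaded configuration is witnessed. Let $p$ be the first step at which all paths are blocked, and let $P$ be a path that is not blocked at step $p-1$. By Lemma 10(1), only the last configuration of $P$ can be witnessed at step $p$.

The path $P$ traverses $h$ forks. At each of them, form another path by taking the other premise and then always incrementing that same counter. This path is blocked at step $p$, necessarily after it leaves $P$. We obtain a witnessed point on the horizontal or vertical ray that starts at the fork in the direction not taken by $P$.

These $h$ rays are pairwise disjoint. The coordinate that is constant on a ray is increased by the next increment of $P$, so it is larger on every later ray. Thus $h$ different points are witnessed at step $p$.

By Step 1 and (R2), an attribute accounts for at most two of them. The width at step $p$ is at least $h/2=2^{m-1}-1$. ∎

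Theorems 6, 8, 11, 12 and 13, with the exponential upper bound of Section 2.2, prove Theorem 2.

It remains to prove Theorem 3 for type III. Take a program that adds $k+1$ distinct tokens in successive states and then forks to two states $s_1,s_2$, with declarations $(s_1,T)$ and $(s_2,T)$. Its realization has an acyclic dependency graph. The empty configuration of the first state is accepted, so an exact run must witness it.

By Lemma 10(1) and (R3), such a run must scale an extent that satisfies both premises of the fork on $k+1$ tokens. By Lemma 9(3), this extent is neither an attribute-concept nor $k$-small. This completes the proof of Theorem 3. ∎

## 7. Related work

**AOC-posets and RCA variants.** AOC-posets go back to Godin and Mili (1993), and Dolques et al. (2013) brought them into RCA. The starting point of this paper is the work of Dolques et al. (2026), which gives divergent examples, sufficient conditions for convergence, and RCA-AOC-conv. The run $\text{RCA-AOC}_k$ extends their cumulative construction. Their results concern stabilization, whereas Theorems 2 and 3 concern agreement with RCA.

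**RCA foundations.** We follow the formalization of Rouane-Hacène et al. (2013). Braud et al. (2018) compare scaling operators, including percentage operators, by the generality of the classifications they produce. Euzenat (2025) develops the least-fixpoint semantics used in Section 2.2.

**Description logics and simulations.** RCA extents are the sets definable from the attributes by conjunction and the chosen quantifiers. Two special cases of Theorem 2 are classical in this form. With $\exists$ alone, the order of object-concepts is the simulation preorder, which is computable in polynomial time (Henzinger et al., 1995). Corollary 7 expresses this refinement in terms of RCA. With $\forall$ alone, comparing objects amounts to language inclusion for nondeterministic automata, a connection exploited by Baader (1996).

Comparing a set of objects with a single object, as our configurations do, goes back to Kurtonina and de Rijke (1999). The closest hardness result is due to Jung et al. (2019), who prove that indistinguishability in Horn-$\mathcal{ALC}$ is EXPTIME-complete. That logic includes an implication constructor. Funk et al. (2019) prove EXPTIME-completeness of separating sets of positive and negative examples in $\mathcal{EL}$. Our lower bounds concern two objects and apply to every operator set outside the tractable type.

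**Proof techniques.** The form of the classification follows Schaefer (1978). Encoding a tape by one component per cell is an idea of Kozen (1977); see Harel et al. (2002) for related EXPTIME lower bounds on simulation. The path-blocking argument in Theorem 13 is that of Cook (1974).

## 8. Conclusion

The scaling operators determine whether RCA can dispense with full lattices and still classify objects correctly. For type I, scaling concepts generated by a few objects gives an exact polynomial process. For type II, enlarged AOC-posets are exact, but the process can be exponentially long. For type III, every exact strategy must sometimes hold exponentially many attribute-concepts. Since P differs from EXPTIME, no algorithm of any other kind computes the object-concepts in polynomial time for this type.

Two families of operators remain outside the classification. The first consists of decreasing operators with unbounded thresholds, on data of unbounded degree. The second consists of operators that depend on the size of the target extent, such as percentage versions of *contains*. Our bounds also concern the worst case. It would be useful to find conditions on real datasets under which AOC-posets remain exact for operators of type III.

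## A. Proof of Lemma 9

We first find suitable profiles in $\Gamma^+$. We then turn them into four kinds of relations, and assemble these into a realization.

### A.1. Available profiles

**Lemma 14.** *If $\Gamma$ does not have type I, the profiles of operators in $\Gamma^+$ satisfy one of the following conditions:*

- *(a) some profile contains $001$ or $110$;*
- *(b) some profile contains $010$ or $101$, and some profile satisfies $w_0\ne w_1$ and $w_{d-1}=w_d$.*

*If $\Gamma$ has type III, one of these profiles also contains $011$ or $10$.*

*Proof.* Suppose that (a) fails. Then every profile under consideration stays constant after two equal consecutive letters.

There is a nondisjunctive profile. It has $w_j\ne w_{j+1}$ for some $j\ge1$, and hence $w_{j-1}\ne w_j$. This gives $010$ or $101$. There is also a nonaffine profile. It is not constant, so $w_0\ne w_1$. It does not alternate, so $w_{d-1}=w_d$.

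For type III, there is a nonconjunctive profile. If it does not contain $10$, it equals $0^a1^b$ with $a\ge1$ and $b\ge2$, and so contains $011$. ∎

### A.2. Gates

Fix the finitely many profiles used below, and let $\Delta$ bound their degrees. Every object is created in $\Delta$ copies, with the same initial attributes and the same successors. No RCA extent separates these copies, so we speak of them as one object. A list of successors may then contain repetitions, which are implemented by distinct copies.

Write $X(o)\in\{0,1\}$ for membership in $X$. To *wire* a source object as the gate $w(y_1,\dots,y_d)$ is to give it these successors, where $w$ is the profile of degree $d$ of the relation's operator. Its value in $\sigma_r(X)$ is $w_{X(y_1)+\dots+X(y_d)}$. In a list, $v^j$ stands for $j$ repetitions of $v$.

A *port* is a pair $(v,u)$ of objects. At this port, a set $X$ is

- *on* if $(X(v),X(u))=(1,0)$;
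- *idle* if $X(v)=X(u)$;
- *safe* if it is on or idle.

The top is safe, and intersections of safe sets are safe.

Each operator in $\Gamma^+$ has a profile with $w_jw_{j+1}=01$. Given a port of the target context, define

$$\begin{aligned}
\mathrm{zero}&=w(v^j,u^{d-j}),\\
\mathrm{one}&=w(v^{j+1},u^{d-j-1}),\\
\mathrm{copy}(y)&=w(y,v^j,u^{d-j-1}).
\end{aligned}$$

If $X$ is on, these gates have values $0$, $1$ and $X(y)$. If $X$ is idle, the first two have equal values.

### A.3. Links

A *link* is a relation from a context with objects $T\cup\{v^*,u^*\}$ and port $(v^*,u^*)$ to a context with port $(v,u)$. It uses a single operator of $\Gamma^+$, which also supplies its zero, one and copy gates. Unless stated otherwise, each source token $t$ is wired as $\mathrm{copy}(t)$.

**Move link.** Wire $v^*$ as one and $u^*$ as zero. Wire $t$ as $\mathrm{copy}(\pi(t))$, or as zero if $\pi(t)$ is undefined.

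For safe $X$, the image is safe, and it is on exactly when $X$ is on. In that case, it contains $Z$ exactly when $\pi$ is defined on $Z$ and $\pi(Z)\subseteq X$.

**Test link.** Given a target object $y$ and a factor $w_jw_{j+1}w_{j+2}$, put

$$\alpha=w(y,v^j,u^{d-j-1}),\qquad \beta=w(y,v^{j+1},u^{d-j-2}).$$

If $X$ is idle, these gates agree. If $X$ is on, their values are $w_{j+X(y)}$ and $w_{j+1+X(y)}$. Wire the source port as in Table 3.

| Factor | Wiring of $(v^*,u^*)$ | Value if $y\notin X$ | Value if $y\in X$ |
|---|---|---|---|
| 001 | $(\beta,\alpha)$ | (0,0) | (1,0) |
| 110 | $(\alpha,\beta)$ | (1,1) | (1,0) |
| 010 | $(\alpha,\beta)$ | (0,1) | (1,0) |
| 101 | $(\beta,\alpha)$ | (0,1) | (1,0) |
| 011 | $(\beta,\alpha)$ | (1,0) | (1,1) |

*Table 3. Values of the source port of a test link when $X$ is on.*

Let $X$ be safe. In the first four rows, the image is on exactly when $X$ is on and contains $y$. In the last row, it is on exactly when $X$ is on and omits $y$. The image is safe, except possibly for the factors 010 and 101.

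**Repair link.** Take a profile with $w_0\ne w_1$ and $w_{d-1}=w_d$, and consider the gates $w(u^d)$ and $w(v,u^{d-1})$. They agree if $X$ is idle. They also agree if $(X(v),X(u))=(0,1)$, since their values are then $w_d$ and $w_{d-1}$. They differ if $X$ is on.

Assign them to $v^*,u^*$ so that this last case gives $(1,0)$. For every $X$, safe or not, the image is safe, and it is on exactly when $X$ is on.

**Negation link.** Take a factor $w_jw_{j+1}=10$. Wire $v^*$ as one and $u^*$ as zero. Add a source object $y^*$, wired as $w(y,v^j,u^{d-j-1})$.

For safe $X$, the image is safe. It is on and contains $y^*$ exactly when $X$ is on and omits $y$.

Under the stated safety assumptions, the image of each link is on only if $X$ is on. The tokens are then transmitted correctly.

Lemma 14 now provides a *positive test* of any object $y$. In case (a), this is one test link. In case (b), it is a test link whose source is a new context, together with a repair link that has this new context as its target. In both cases, the final images are safe.

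### A.4. Assembly

For each original state $s$, create a context $\mathcal K_s$ with objects $T\cup\{v_s,u_s\}$ and port $(v_s,u_s)$. Put $V_s=\{v_s\}$. Give it the initial attribute $E\cup\{v_s\}$ for each declaration $(s,E)$.

A move from $s$ to $s_1$ is a move link from $\mathcal K_s$ to $\mathcal K_{s_1}$.

An addition of $y$ is a positive test of $y$ from $\mathcal K_s$ to $\mathcal K_{s_1}$. Whenever a positive test uses an intermediate context, the port of that context defines a new state, and the repair link realizes an identity move.

For a fork from $s$ to $s_1,s_2$, create a context $J$ with objects $T\cup\{v,u_1,u_2\}$. It has two new states, both with $V=\{v\}$, whose excluded objects are $u_1$ and $u_2$. For $i=1,2$, add an identity move link from $J$ to $\mathcal K_{s_i}$, with source port $(v,u_i)$. In this link, wire $u_{3-i}$ exactly like $v$. Images of safe sets are then safe at both ports, and never satisfy a configuration of the other state.

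Also give $J$, for each token $t$, the initial attribute consisting of all its objects except the copies of $t$. These attributes are idle at both ports.

It remains to connect $\mathcal K_s$ to $J$. A set satisfies both states of $J$ on $Z$ exactly when it is on at $(v,u_1)$, contains $Z$ and omits $u_2$. By Lemma 14, one of the following constructions is available.

- With a factor $011$, use the corresponding test link from $\mathcal K_s$ to $J$, with target port $(v,u_1)$ and $y=u_2$. It realizes the fork.
- With a factor $10$, use a negation link from a new context to $J$, with the same target port and $y=u_2$. Give the new context a state with $V=\{v^*,y^*\}$ and excluded object $u^*$. This link realizes the fork. A positive test of $y^*$, from $\mathcal K_s$ to the new context, realizes one or two identity moves preceding it.

No other initial attributes are added.

### A.5. Verification

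All initial attributes are safe. By induction on the steps of RCA, all RCA extents are safe at the ports of their context, except in the intermediate contexts of positive tests. These contexts are targets only of repair links, which need no safety assumption.

Every link therefore behaves as described on all RCA extents. This gives (R3) and property 2 of the lemma. Conditions (R1) and (R2), property 1 and the polynomial running time follow directly from the assembly.

For property 3, let an extent $X$ of a run satisfy both states of $J$ on $Z$. It contains $v$ and omits both $u_1$ and $u_2$. Every initial or relational attribute of $J$ that contains $v$ also contains $u_1$ or $u_2$. Thus $X$ is neither an attribute-concept nor the top.

Finally, let $S$ be a set of fewer than $|Z|$ objects of $J$. Some token $t\in Z$ has no copy in $S$. The initial attribute that omits $t$ contains $S$, so $t\notin S''$ and $S''\ne X$. Hence $X$ is not $k$-small for any $k<|Z|$. ∎
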